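# Window length estimates for the ESPRIT algorithm

Claude

*Autonomous unpublished manuscript*

Let $h(k) := c_1 z_1^k + \ldots + c_M z_M^k$ $(k = 0, \ldots, N-1)$ be an exponential sum with distinct nodes $z_j \in \mathbb{C}$ and coefficients $c_j \neq 0$. The standard noise condition for the ESPRIT algorithm involves the lowest positive singular value $\sigma_M(\boldsymbol{H}_L)$ of the $L \times (N-L+1)$ Hankel matrix of the exact samples. We prove that $\sigma_M(\boldsymbol{H}_L) \le C\,M\,\sigma_M(\boldsymbol{H}_{L'})$ for $M \le L \le L' \le \lceil N/2 \rceil$. The constant $C$ is absolute, and no condition on separation, damping or coefficients is needed. Thus the square window maximizes $\sigma_M$ up to a factor of order $M$. This order is attained for odd $M$ and $N = 2M+1$. For infinitely many $M$, a factor of order $M/\log M$ occurs with arbitrarily large $N$. In contrast, a window $L \approx \theta N$ with fixed $\theta < 1/2$ can lose a factor exponential in $M$. For arbitrary time series, we show that $\log\det(\boldsymbol{I} + \tau \boldsymbol{H}_L \boldsymbol{H}_L^*)$ is concave in $L$ for every $\tau > 0$. Our examples also show that the Adamjan–Arov–Krein theorem has no analogue for finite Hankel matrices with unchanged rank and an absolute constant.

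*Key words and phrases*: ESPRIT algorithm, exponential sum, window length, rectangular Hankel matrix, singular values, Bezout matrix, bounded mean oscillation.

AMS *Subject Classifications*: 15A18, 47B35, 65F35, 94A12.

## 1 Introduction

A basic task of signal processing is to identify the order $M$, the distinct *nodes* $z_j \in \mathbb{C}$, and the coefficients $c_j \in \mathbb{C} \setminus \{0\}$ of an *exponential sum*

$$h(k) := \sum_{j=1}^{M} c_j\, z_j^k \tag{1.1}$$

from noisy samples $\tilde h_k = h(k) + e_k$ $(k = 0, \ldots, N-1)$. The ESPRIT algorithm [18] and the matrix pencil method [10] first arrange the samples in the *$L$-trajectory matrix*

$$\tilde{\boldsymbol{H}}_L := (\tilde h_{s+t})_{s,t=0}^{L-1,K-1}, \qquad K := N - L + 1 .$$

The *window length* $L$ has to be chosen by the user. Transposition interchanges $L$ and $K$, so we usually assume $M \le L \le L_0 := \lceil \frac N2 \rceil$. We call $L_0$ the *square window*, also for even $N$.

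Write $\tilde{\boldsymbol{H}}_L = \boldsymbol{H}_L + \boldsymbol{E}_L$, where $\boldsymbol{H}_L$ contains the exact samples and has rank $M$. If $2\,\|\boldsymbol{E}_L\|_2 < \sigma_M(\boldsymbol{H}_L)$, then exactly $M$ singular values of $\tilde{\boldsymbol{H}}_L$ exceed $\|\boldsymbol{E}_L\|_2$, and the signal space is found with an error of at most $2\,\|\boldsymbol{E}_L\|_2/\sigma_M(\boldsymbol{H}_L)$. Potts and Tasche [17, Remark 3.3] therefore propose to choose $L$ by maximizing $\sigma_M(\boldsymbol{H}_L)$, and they recommend $L = L_0$. In support, they prove that $\sigma_k(\tilde{\boldsymbol{H}}_L)^2 - \sigma_k(\tilde{\boldsymbol{H}}_{L+1})^2$ is at most the energy of the last $L$ samples [17, Lemma 3.1]. For close nodes or coefficients of different sizes, this energy can exceed $\sigma_M(\boldsymbol{H}_L)^2$ by an arbitrarily large factor. So the question remains whether one window length is good for all sums (1.1).

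The window length has been studied by simulations and asymptotic formulas in [6], and by separability arguments in [7]. Lower bounds for $\sigma_M$ follow from estimates of Vandermonde matrices, see [3, 4, 16, 2]. For clustered nodes, such bounds and the resulting error estimates for ESPRIT are given in [15, 11]. They require a geometric model of the nodes, and their constants depend exponentially on the cluster size.

Here we compare two window lengths directly, without estimating either singular value. Our main result is the inequality

$$\sigma_M(\boldsymbol{H}_L) \le C\,M\,\sigma_M(\boldsymbol{H}_{L'}) \qquad (M \le L \le L' \le L_0) \tag{1.2}$$

for every sum (1.1), with an absolute constant $C$. The factor $M$ cannot be removed. For odd $M \ge 3$ and $N = 2M+1$, the single step from $L_0 - 1$ to $L_0$ can *decrease* $\sigma_M$ by a factor larger than $(M+3)/(2\pi)$. A window $L \approx \theta N$ with $\theta < 1/2$ behaves much worse, since it can be inferior to $L_0$ by a factor of about $(4\theta(1-\theta))^{1/2-M}$. These statements concern the criterion $\sigma_M$. The variance of the computed nodes is a different criterion, for which $L \approx N/3$ is asymptotically optimal in the case of one undamped exponential (see [10] and [6, Section 5.2.4]).

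The proof of (1.2) converts a generalized inverse of $\boldsymbol{H}_L$ into one of $\boldsymbol{H}_{L'}$. It builds on the classical description of inverse Hankel matrices as Bezout matrices [8], and on the minimum norm prediction polynomials of [14, 3, 17]. These algebraic tools give a factor of order $L$. We reduce it to $M$ by showing that the forward and backward prediction polynomials are almost orthonormal on arcs of length about $M/L$, and by applying Fefferman's duality theorem.

Section 2 contains the concavity theorem for arbitrary time series. In Section 3, we describe $\sigma_M$ by an interpolation problem and study the prediction polynomials. Section 4 provides interpolants with bounded local means. The inequality (1.2) and its consequence for noisy data are proved in Section 5. The examples of Section 6 give the lower bounds and the application to low-rank Hankel approximation.

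We fix some notation. The singular values of a matrix $\boldsymbol{A}$ are $\sigma_1(\boldsymbol{A}) \ge \sigma_2(\boldsymbol{A}) \ge \ldots$, its spectral and Frobenius norms are $\|\boldsymbol{A}\|_2$ and $\|\boldsymbol{A}\|_{\mathrm F}$, and $\boldsymbol{A}^\dagger$ is its Moore–Penrose pseudoinverse. Let $\mathbb{T}$ be the unit circle with normalized Lebesgue measure $m$. The inner product and norm of $L^2(\mathbb{T})$ are $\langle \cdot, \cdot \rangle$ and $\|\cdot\|$. The space $\mathcal{P}_n \subset L^2(\mathbb{T})$ of polynomials $f(z) = \sum_k f_k z^k$ of degree less than $n$ is identified with $\mathbb{C}^n$, and we put $f_k := 0$ for all other integers $k$. Likewise, a matrix $\boldsymbol{B} = (b_{s,t})$ is identified with the polynomial $B(x,y) = \sum_{s,t} b_{s,t}\, x^s y^t$. Finally, $A \lesssim B$ and $A = \mathcal{O}(B)$ mean that $|A| \le CB$ with an absolute constant $C$.

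## 2 Trajectory matrices of a time series

In this section $\tilde h_0, \ldots, \tilde h_{N-1}$ are arbitrary complex numbers and $1 \le L \le N$. For $\tau > 0$ we put

$$F_L(\tau) := \log\det\big(\boldsymbol{I}_L + \tau\, \tilde{\boldsymbol{H}}_L \tilde{\boldsymbol{H}}_L^*\big) = \sum_k \log\big(1 + \tau\,\sigma_k(\tilde{\boldsymbol{H}}_L)^2\big).$$

**Theorem 2.1** *For every time series and every $\tau > 0$, we have*

$$F_{L-1}(\tau) + F_{L+1}(\tau) \le 2\,F_L(\tau) \qquad (L = 2, \ldots, N-1). \tag{2.1}$$

*In particular, $F_1(\tau) \le F_2(\tau) \le \ldots \le F_{L_0}(\tau)$.*

*Proof.* We write $\exp F_L(\tau)$ as a Gram determinant and argue as for Toeplitz determinants. Let $\boldsymbol{e}_k$ be the canonical basis vectors of $\mathbb{C}^N$, indexed modulo $N$. Let $U$ be the unitary map of $\mathbb{C}^N \oplus \mathbb{C}^N$ that sends $\boldsymbol{e}_k$ to $\boldsymbol{e}_{k+1}$ in both components. Put

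$$\boldsymbol{f} := \Big(\boldsymbol{e}_0,\ \sqrt{\tau}\, \sum_{k=0}^{N-1} \tilde h_k\, \boldsymbol{e}_{-k}\Big), \qquad \boldsymbol{g} := (\boldsymbol{0}, \boldsymbol{e}_1),$$

and let $\mathcal{A}_L$ consist of the vectors $U^s \boldsymbol{f}$ $(0 \le s \le L-1)$ and $U^s \boldsymbol{g}$ $(0 \le s \le L-2)$. The vectors $U^s \boldsymbol{g}$ are orthonormal. The component of $U^s \boldsymbol{f}$ orthogonal to all of them is $\big(\boldsymbol{e}_s, \sqrt{\tau} \sum_{t=0}^{K-1} \tilde h_{s+t}\, \boldsymbol{e}_{-t}\big)$. Hence the Gram determinant of $\mathcal{A}_L$, and also that of $U\mathcal{A}_L$, equals $\exp F_L(\tau)$.

For $2 \le L \le N-1$ we have $\mathcal{A}_L \cup U\mathcal{A}_L = \mathcal{A}_{L+1}$ and $\mathcal{A}_L \cap U\mathcal{A}_L = U\mathcal{A}_{L-1}$. The principal minors of a positive definite matrix $\boldsymbol{G}$ satisfy Koteljanskii's inequality

$$\det \boldsymbol{G}[\alpha \cup \beta]\, \det \boldsymbol{G}[\alpha \cap \beta] \le \det \boldsymbol{G}[\alpha]\, \det \boldsymbol{G}[\beta]$$

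(see [9, Section 7.8]). This gives (2.1). The monotonicity follows from (2.1) and $F_L = F_{N+1-L}$. ■

**Corollary 2.2** *For every time series, the rank of $\tilde{\boldsymbol{H}}_L$ and the sums $\sum_k \sigma_k(\tilde{\boldsymbol{H}}_L)^p$ with $0 < p \le 2$ are concave in $L$ and nondecreasing for $L \le L_0$. For exact samples of* (1.1)*, the product $\sigma_1(\boldsymbol{H}_L) \cdots \sigma_M(\boldsymbol{H}_L)$ is nondecreasing for $M \le L \le L_0$.*

*Proof.* For $0 < p < 2$, the sum is a positive multiple, depending only on $p$, of $\int_0^\infty F_L(\tau)\, \tau^{-1-p/2}\, \mathrm{d}\tau$. The case $p = 2$ follows by continuity. As $\tau \to \infty$, the quotient $F_L(\tau)/\log\tau$ tends to the rank. For exact samples, $F_L(\tau) - M \log\tau$ tends to twice the logarithm of the product. ■

**Remark 2.3** The series $1, 0, 1$ shows that Corollary 2.2 fails for every $p > 2$. The corollary also gives no useful comparison for $\sigma_M$ alone, since the larger singular values could grow at its expense. □

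## 3 Prediction polynomials

From now on we consider the sum (1.1). For $n \ge M$, the Vandermonde matrix $\boldsymbol{V}_n := (z_j^k)_{k=0,\,j=1}^{n-1,\,M}$ has rank $M$, and $\boldsymbol{H}_L = \boldsymbol{V}_L\, \boldsymbol{D}\, \boldsymbol{V}_K^{\mathrm T}$ with $\boldsymbol{D} := \operatorname{diag}(c_j)_{j=1}^M$. We introduce the *noise space* and the *signal space*

$$\mathcal{N}_n := \{f \in \mathcal{P}_n :\ f(z_1) = \ldots = f(z_M) = 0\}, \qquad \mathcal{S}_n := \mathcal{P}_n \ominus \mathcal{N}_n .$$

Then $\mathcal{S}_n$ is the range of $\overline{\boldsymbol{V}}_n$. Let $Q_n$ be the orthogonal projection of $L^2(\mathbb{T})$ onto $\mathcal{N}_n$.

**Lemma 3.1** *For $M \le L \le L_0$, the number $1/\sigma_M(\boldsymbol{H}_L)$ is the minimum of $\|\boldsymbol{B}\|_2$ over all $\boldsymbol{B} \in \mathbb{C}^{L \times K}$ with*

$$B(z_i, z_j) = \delta_{i,j}/c_j \qquad (i, j = 1, \ldots, M). \tag{3.1}$$

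*It is attained by the matrix*

$$\boldsymbol{B} = (\boldsymbol{V}_L^{\mathrm T})^\dagger\, \boldsymbol{D}^{-1}\, \boldsymbol{V}_K^\dagger , \tag{3.2}$$

*whose columns lie in $\mathcal{S}_L$ and whose rows lie in $\mathcal{S}_K$.*

*Proof.* Write $\boldsymbol{V}_L = \boldsymbol{U}_1 \boldsymbol{R}_1$ and $\boldsymbol{V}_K = \boldsymbol{U}_2 \boldsymbol{R}_2$, where $\boldsymbol{U}_1, \boldsymbol{U}_2$ have $M$ orthonormal columns. The positive singular values of $\boldsymbol{H}_L$ are those of $\boldsymbol{A} := \boldsymbol{R}_1 \boldsymbol{D} \boldsymbol{R}_2^{\mathrm T}$. Condition (3.1) reads $\boldsymbol{V}_L^{\mathrm T} \boldsymbol{B}\, \boldsymbol{V}_K = \boldsymbol{D}^{-1}$, that is, $\boldsymbol{U}_1^{\mathrm T} \boldsymbol{B}\, \boldsymbol{U}_2 = (\boldsymbol{A}^{\mathrm T})^{-1}$. Hence $\|\boldsymbol{B}\|_2 \ge \|\boldsymbol{A}^{-1}\|_2$. Equality holds for $\boldsymbol{B} = \overline{\boldsymbol{U}}_1 (\boldsymbol{A}^{\mathrm T})^{-1} \boldsymbol{U}_2^*$, which is (3.2). ■

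Let $q(z) := \prod_{j=1}^M (z - z_j)$ and $n \ge M$. Let $\varphi$ be the orthonormal polynomial of degree $n - M$ for the measure $|q|^2\, \mathrm{d}m$, and let $\varphi^*(z) := z^{n-M}\, \overline{\varphi(1/\bar z)}$ be its reversed polynomial. The normalized *forward and backward prediction polynomials* are

$$u_{n,1} := q\,\varphi, \qquad u_{n,2} := q\,\varphi^* .$$

They are unit vectors spanning $\mathcal{N}_{n+1} \ominus \mathcal{N}_n$ and $\mathcal{N}_{n+1} \ominus z\mathcal{N}_n$, respectively. Up to a factor, $u_{n,1}$ is the minimum norm polynomial that defines the companion matrix in [17, Section 4].

**Lemma 3.2** *For the matrix* (3.2) *there exist $p_1, p_2 \in \mathcal{P}_{K+1}$ with $\|p_\nu\| \le \|\boldsymbol{B}\|_2$ and $v_1, v_2 \in \mathcal{P}_{L+1}$ such that*

$$(x-y)\, B(x,y) = \sum_{\nu=1}^2 u_{L,\nu}(x)\, p_\nu(y) + \sum_{\nu=1}^2 v_\nu(x)\, u_{K,\nu}(y). \tag{3.3}$$

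*Moreover,*

$$\sum_{\nu=1}^2 u_{L,\nu}'(z_j)\, p_\nu(z_j) = 1/c_j \qquad (j = 1, \ldots, M). \tag{3.4}$$

*Proof.* 1) If $f \in \mathcal{S}_n$, then $f \perp \mathcal{N}_n$ and $zf \perp z\mathcal{N}_n$. Therefore

$$Q_{n+1} f = \langle f, u_{n,1} \rangle\, u_{n,1}, \qquad Q_{n+1}(zf) = \langle zf, u_{n,2} \rangle\, u_{n,2}. \tag{3.5}$$

Put $R(x,y) := (x-y)\,B(x,y)$. A superscript indicates the variable in which a projection acts. By (3.5), $Q_{L+1}^x R$ is the first sum in (3.3), with

$$p_1(y) := -y\, \langle B(\cdot, y), u_{L,1} \rangle, \qquad p_2(y) := \langle z\,B(\cdot, y), u_{L,2} \rangle .$$

Both polynomials have norm at most $\|\boldsymbol{B}\|_2$.

2) By (3.1), the remainder $R_0 := (I - Q_{L+1}^x)\, R$ vanishes at all pairs $(z_i, z_j)$. Thus $R_0(\cdot, z_j) \in \mathcal{S}_{L+1} \cap \mathcal{N}_{L+1} = \{0\}$ for each $j$, so the rows of $R_0$ lie in $\mathcal{N}_{K+1}$. It follows that

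$$R_0 = Q_{K+1}^y R_0 = (I - Q_{L+1}^x)\, Q_{K+1}^y R .$$

By (3.5) with $n = K$, this has the form of the second sum in (3.3). Differentiating (3.3) with respect to $x$ at $(z_j, z_j)$ gives (3.4). ■

For $|\lambda| < 1$ we use the Poisson kernel and the corresponding norm

$$\omega_\lambda(z) := \frac{1 - |\lambda|^2}{|z - \lambda|^2} \quad (z \in \mathbb{T}), \qquad \|f\|_\lambda^2 := \int_{\mathbb{T}} |f|^2\, \omega_\lambda\, \mathrm{d}m .$$

The next lemma uses nothing about the nodes except their number.

**Lemma 3.3** *Let $d \in \mathbb{N}$, $n \ge 400\,M d$, and $|\lambda| \le 1 - 1/d$. Then for all $\boldsymbol{a} = (a_1, a_2) \in \mathbb{C}^2$,*

$$\tfrac12\, \|\boldsymbol{a}\|_2^2 \le \|a_1 u_{n,1} + a_2 u_{n,2}\|_\lambda^2 \le 2\, \|\boldsymbol{a}\|_2^2 . \tag{3.6}$$

*Proof.* 1) Put $D := 4d$, and let $Z$ be multiplication by $z$ in $L^2(\mathbb{T})$. Define $W_\nu : \mathcal{P}_D \to L^2(\mathbb{T})$ by $W_\nu v := u_{n,\nu}\, v$, so that $\|W_\nu\|_{\mathrm F}^2 = D$. The two orthogonal decompositions of $\mathcal{N}_{n+1}$ give

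$$Q_n - Z Q_n Z^{-1} = \langle \cdot, u_{n,2} \rangle\, u_{n,2} - \langle \cdot, u_{n,1} \rangle\, u_{n,1}.$$

By telescoping,

$$\Delta := Q_n - Z^D Q_n Z^{-D} = W_2 W_2^* - W_1 W_1^* .$$

As a difference of two projections of equal rank, $\Delta$ satisfies $-I \le \Delta \le I$ and $\operatorname{tr} \Delta = 0$.

2) The numbers $\gamma_s := \langle Q_n z^s, z^s \rangle \in [0,1]$ vanish unless $0 \le s < n$, and $\sum_{s=0}^{n-1} (1 - \gamma_s) = M$. The set $\{0, \ldots, n-1\}$ contains $100\,M$ disjoint blocks of $D$ consecutive integers. For one of them,

$$\eta := \sum_{s=s_0-D+1}^{s_0} (1 - \gamma_s) \le \frac{1}{100}.$$

Let $\Pi$ be the orthogonal projection onto the closed span of $\{z^s : s \le s_0\}$, and put $\Pi' := I - \Pi$. Then

$$\|\Pi W_2\|_{\mathrm F}^2 - \|\Pi W_1\|_{\mathrm F}^2 = \operatorname{tr}(\Pi \Delta) = \sum_{s \le s_0} (\gamma_s - \gamma_{s-D}) = D - \eta, \tag{3.7}$$

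and consequently

$$\|\Pi W_1\|_{\mathrm F}^2 + \|\Pi' W_2\|_{\mathrm F}^2 = \eta. \tag{3.8}$$

3) By $\Pi \Delta \Pi \le I$ and the min-max principle, the $D$ numbers $1 + \sigma_i(\Pi W_1)^2 - \sigma_i(\Pi W_2)^2$ are nonnegative. By (3.7), their sum is $\eta$. Together with (3.8), this yields $|\sigma_i(\Pi W_2)^2 - 1| \le \eta$ for $i = 1, \ldots, D$. The same argument for $\Pi'$ and $-\Delta$ yields $|\sigma_i(\Pi' W_1)^2 - 1| \le \eta$.

The operators $\Pi' W_1$ and $\Pi W_2$ have orthogonal ranges, and the remaining parts of $W_1, W_2$ are controlled by (3.8). For $f_1, f_2 \in \mathcal{P}_D$ with $\|f_1\|^2 + \|f_2\|^2 = 1$, we therefore obtain

$$0.89 \le \sqrt{1-\eta} - \sqrt{\eta} \le \|u_{n,1} f_1 + u_{n,2} f_2\| \le \sqrt{1+\eta} + \sqrt{\eta} \le 1.11. \tag{3.9}$$

4) Let $v(z) := (1 - |\lambda|^2)^{1/2} \sum_{k=0}^{D-1} (\bar\lambda z)^k$. Then $\|v\|^2 = 1 - |\lambda|^{2D}$, and $|v|^2 = |1 - (\bar\lambda z)^D|^2\, \omega_\lambda$ on $\mathbb{T}$. Since $|\lambda|^D \le \mathrm{e}^{-4} < 0.02$, the estimate (3.9) for $(f_1, f_2)$ proportional to $(a_1 v, a_2 v)$ implies (3.6). ■

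## 4 Interpolation with bounded local means

Let $d \in \mathbb{N}$ and $r := 1 - 1/d$. We divide $\mathbb{T}$ into $d$ arcs $I$ of equal length. For $f \in L^2(\mathbb{T})$ and $n \in \mathbb{N}$, we define a local norm and a multiplier norm by

$$\|f\|_{(d)} := \max_I \Big( d \int_I |f|^2\, \mathrm{d}m \Big)^{1/2}, \qquad \|f\|_{[n]} := \max\{\|f v\| :\ v \in \mathcal{P}_n,\ \|v\| = 1\}.$$

For $\zeta \in I$ we have $\omega_{r\zeta} \ge d/(1+2\pi)^2$ on $I$. Hence

$$d \int_I |f|^2\, \mathrm{d}m \lesssim \|f\|_{r\zeta}^2 \qquad (\zeta \in I). \tag{4.1}$$

**Lemma 4.1** *For $f \in L^2(\mathbb{T})$ we have $\|f\|_{[n]}^2 \le (1 + 4\pi n/d)\, \|f\|_{(d)}^2$. If $f \in \mathcal{P}_{n+1}$, then $\|f\|_\infty := \max_{\mathbb{T}} |f| \le \sqrt2\, \|f\|_{[n]}$.*

*Proof.* For $v \in \mathcal{P}_n$ we have $\max_I |v|^2 \le d \int_I |v|^2\, \mathrm{d}m + 4\pi \int_I |v\, v'|\, \mathrm{d}m$. Since $\|v'\| \le n \|v\|$, summation gives $\sum_I \max_I |v|^2 \le (d + 4\pi n)\, \|v\|^2$. This proves the first estimate. For the second, fix $\zeta \in \mathbb{T}$ and take $v(z) := n^{-1/2} \sum_{k=0}^{n-1} (\bar\zeta z)^k$. As $fv \in \mathcal{P}_{2n}$, we get $\sqrt n\, |f(\zeta)| = |(fv)(\zeta)| \le \sqrt{2n}\, \|fv\|$. ■

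We need Fefferman's inequality in the following form (see [5, Chapter VI, Sections 1 and 4]). Let $\alpha \in L^2(\mathbb{T})$ satisfy $\min_{a \in \mathbb{C}} \|\alpha - a\|_\lambda \le A$ for all $|\lambda| < 1$. If $G$ or $\overline{G}$ is analytic near the closed unit disk and $G(0) = 0$, then

$$\Big| \int_{\mathbb{T}} \alpha\, G\, \mathrm{d}m \Big| \lesssim A \int_{\mathbb{T}} |G|\, \mathrm{d}m. \tag{4.2}$$

The following lemma says that corrections of a polynomial by elements of $\mathcal{N}_{n+1}$, each of which is good only locally, can be replaced by a single correction.

**Lemma 4.2** *Let $d \ge 2$, $n \ge 400\,M d$, and $p \in \mathcal{P}_{n+1}$. Assume that*

$$\min_{\boldsymbol{a} \in \mathbb{C}^2} \|p - a_1 u_{n,1} - a_2 u_{n,2}\|_\lambda \le 1 \qquad (|\lambda| \le r). \tag{4.3}$$

*Then there exists $\tilde p \in \mathcal{P}_{n+1}$ with $\tilde p(z_j) = p(z_j)$ $(j = 1, \ldots, M)$ and $\|\tilde p\|_{(d)} \lesssim 1$.*

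*Proof.* We abbreviate $u_\nu := u_{n,\nu}$ and $\boldsymbol{a} \cdot \boldsymbol{u} := a_1 u_1 + a_2 u_2$. By (3.6) and (4.1), we have $\|u_\nu\|_{(d)} \lesssim 1$.

1) By (3.6), the minimizer $\boldsymbol{a}(\lambda)$ in (4.3) is unique and continuous in $\lambda$, and

$$\|\boldsymbol{a}(\lambda) - \boldsymbol{a}(\lambda')\|_2^2 \le 4 + 4\, \|p - \boldsymbol{a}(\lambda') \cdot \boldsymbol{u}\|_\lambda^2 \qquad (|\lambda|, |\lambda'| \le r). \tag{4.4}$$

Put $\boldsymbol{\alpha}(\zeta) := \boldsymbol{a}(r\zeta)$ for $\zeta \in \mathbb{T}$. For every $|\lambda| < 1$ we have $\int \omega_{r\zeta}(z)\, \omega_\lambda(\zeta)\, \mathrm{d}m(\zeta) = \omega_{r\lambda}(z)$. Hence (4.4) implies

$$\int_{\mathbb{T}} \|\boldsymbol{\alpha} - \boldsymbol{a}(r\lambda)\|_2^2\; \omega_\lambda\, \mathrm{d}m \le 4 + 4\, \|p - \boldsymbol{a}(r\lambda) \cdot \boldsymbol{u}\|_{r\lambda}^2 \le 8. \tag{4.5}$$

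So (4.2) applies to both components of $\boldsymbol{\alpha}$, with $A = \sqrt 8$.

Next put $\boldsymbol{\beta}(\zeta) := \int \boldsymbol{\alpha}\, \omega_{r\zeta}\, \mathrm{d}m$. By (4.5), $\|\boldsymbol{\beta}(\zeta) - \boldsymbol{a}(r^2\zeta)\|_2 \le \sqrt8$. Fix a point $\zeta_I$ in each arc $I$. For $\zeta \in I$, the points $r\zeta_I$ and $r^2\zeta$ have distance $\mathcal{O}(1/d)$ from each other and distance at least $1/d$ from $\mathbb{T}$. Thus $\omega_{r\zeta_I} \lesssim \omega_{r^2\zeta}$, and (4.4) gives $\|\boldsymbol{\beta}(\zeta) - \boldsymbol{a}(r\zeta_I)\|_2 \lesssim 1$ on $I$. With (4.1) and (4.3), we conclude that

$$\|p - \boldsymbol{\beta} \cdot \boldsymbol{u}\|_{(d)} \lesssim 1. \tag{4.6}$$

2) We have to bound the distance from $p$ to $\mathcal{N}_{n+1}$ in the norm $\|\cdot\|_{(d)}$. By the Hahn–Banach theorem, it suffices to prove $|\int p\, g\, \mathrm{d}m| \lesssim 1$ for every $g \in L^2(\mathbb{T})$ with

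$$\int_{\mathbb{T}} f g\, \mathrm{d}m = 0 \quad (f \in \mathcal{N}_{n+1}), \qquad \Big| \int_{\mathbb{T}} f g\, \mathrm{d}m \Big| \le \|f\|_{(d)} \quad (f \in L^2(\mathbb{T})).$$

For such $g$, the functions $g_\nu := u_\nu\, g$ satisfy $\int g_\nu\, \mathrm{d}m = 0$ and $\int |g_\nu|\, \mathrm{d}m \lesssim 1$. The Poisson integral of $g_\nu$ is $G_\nu^+ + G_\nu^-$, where

$$G_\nu^+(\lambda) := \int_{\mathbb{T}} \frac{z\, g_\nu(z)}{z - \lambda}\, \mathrm{d}m(z), \qquad G_\nu^-(\lambda) := \int_{\mathbb{T}} \frac{\bar\lambda z\, g_\nu(z)}{1 - \bar\lambda z}\, \mathrm{d}m(z).$$

The functions $G_\nu^+$ and $\overline{G_\nu^-}$ are analytic in the unit disk and vanish at $0$. By (4.6) and Fubini's theorem,

$$\int_{\mathbb{T}} p\, g\, \mathrm{d}m = \mathcal{O}(1) + \sum_{\nu=1}^2 \int_{\mathbb{T}} \alpha_\nu(\zeta)\, \big(G_\nu^+(r\zeta) + G_\nu^-(r\zeta)\big)\, \mathrm{d}m(\zeta).$$

In view of (4.2), it remains to bound the four numbers $A_\nu^\pm := \int |G_\nu^\pm(r\zeta)|\, \mathrm{d}m(\zeta)$. So far we know that

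$$|A_\nu^+ - A_\nu^-| \le \int_{\mathbb{T}} |g_\nu|\, \mathrm{d}m \lesssim 1. \tag{4.7}$$

3) The polynomial $\varphi^*$ has no zeros in the unit disk. Put $\Theta := \varphi/\varphi^*$. By the Christoffel–Darboux formula (see [19, Section 11.4] for both facts), the reproducing kernel of $\mathcal{P}_{n-M}$ in $L^2(|q|^2\, \mathrm{d}m)$ at the point $\lambda$ is

$$\overline{\varphi^*(\lambda)}\ \frac{\varphi^*(z) - \overline{\Theta(\lambda)}\, \varphi(z)}{1 - \bar\lambda z}.$$

Its squared norm equals its value at $z = \lambda$, which means that $\|u_2 - \overline{\Theta(\lambda)}\, u_1\|_\lambda^2 = 1 - |\Theta(\lambda)|^2$. By (3.6), the left-hand side is at least $\frac12 (1 + |\Theta(\lambda)|^2)$ for $|\lambda| \le r$. Hence $|\Theta(\lambda)| \le 1/\sqrt3$ for $|\lambda| \le r$.

We have $\varphi - \Theta(\lambda)\, \varphi^* = (z - \lambda)\, \psi$ with some $\psi \in \mathcal{P}_{n-M}$. Reversing this identity gives $\varphi^* - \overline{\Theta(\lambda)}\, \varphi = (1 - \bar\lambda z)\, \tilde\psi$ with some $\tilde\psi \in \mathcal{P}_{n-M}$. Since $g$ annihilates $z q \psi$ and $z q \tilde\psi$, we obtain

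$$G_1^+ = \Theta\, G_2^+, \qquad G_2^- = \overline{\Theta}\, G_1^- .$$

Together with (4.7), this yields

$$A_1^+ + A_2^- \le \tfrac{1}{\sqrt3}\, (A_2^+ + A_1^-) \le \tfrac{1}{\sqrt3}\, (A_1^+ + A_2^-) + \mathcal{O}(1).$$

Thus $A_1^+ + A_2^- \lesssim 1$, and by (4.7) all four numbers are bounded. ■

## 5 Comparison of window lengths

Let $M \le L \le L' \le L_0$ and $K' := N - L' + 1$. By Lemma 3.1, we need a solution of (3.1) of size $L' \times K'$ with small norm. We construct one matrix for each term of (3.4).

**Lemma 5.1** *Let $u \in \mathcal{N}_{L+1}$ and $p \in \mathcal{P}_{K+1}$. Then there exists $\boldsymbol{T} \in \mathbb{C}^{L' \times K'}$ with*

$$T(z_i, z_j) = \delta_{i,j}\, u'(z_j)\, p(z_j) \quad (i, j = 1, \ldots, M), \qquad \|\boldsymbol{T}\|_2 \le 10\, \|u\|_\infty\, \|p\|_{[L]} .$$

*Proof.* 1) Let $f \in \mathcal{P}_{K'+1}$. The Bezout polynomial

$$\frac{u(x) f(y) - f(x)\, u(y)}{x - y} = \sum_{s,t=0}^{K'-1} b_{s,t}\, x^s y^t, \qquad b_{s,t} = \sum_{k \ge 0} \big(u_{s+1+k}\, f_{t-k} - f_{s+1+k}\, u_{t-k}\big),$$

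has the value $\delta_{i,j}\, u'(z_j) f(z_j)$ at $(z_i, z_j)$. For $s \ge L$, the coefficient of $x^s$ equals $-u(y) \sum_{k \ge 0} f_{s+1+k}\, y^k$ and vanishes at all nodes. Hence the matrix $\boldsymbol{T}_f := (b_{s,t})_{s,t=0}^{L-1,K'-1}$ of the first $L$ rows has the same values at all pairs of nodes.

The formula for $b_{s,t}$ represents $\boldsymbol{T}_f$ as a difference of two matrix products, and only $k < L$ occurs in the first one. The Hankel matrix $(u_{s+1+k})$ and the Toeplitz matrix $(u_{t-k})$ have norm at most $\|u\|_\infty$. Up to transposition and reordering, the factors $(f_{t-k})_{k<L,\,t}$ and $(f_{s+1+k})_{s<L,\,k}$ are submatrices of the matrix of the map $\mathcal{P}_L \ni v \mapsto fv$. Therefore

$$\|\boldsymbol{T}_f\|_2 \le 2\, \|u\|_\infty\, \|f\|_{[L]}. \tag{5.1}$$

2) Put $\ell := L' - L = K - K'$. Let $\chi(t) := 1$ for $t \le \ell$ and $\chi(t) := 0$ for $t \ge \ell + L$, with linear interpolation in between. With $f(z) := \sum_t \chi(t)\, p_t\, z^t$, we can write $p = f + z^\ell g$, where $f, g \in \mathcal{P}_{K'+1}$. For $0 \le k < L$ we have

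$$\chi(t-k) = \chi(t) + \sum_{i=0}^{L-2} \big(\chi(t-i-1) - \chi(t-i)\big)\, \mathbf{1}_{\{k > i\}},$$

and each difference lies in $[0, 1/L]$. So the matrix $(f_{t-k})_{t,\,k<L}$ is a sum of $L$ copies of $(p_{t-k})_{t,\,k<L}$ with scaled rows and columns. The scaling factors are bounded by $1$ for one copy and by $1/L$ for the others. This gives $\|f\|_{[L]} \le 2\, \|p\|_{[L]}$, and hence $\|g\|_{[L]} \le 3\, \|p\|_{[L]}$.

The polynomial $T(x,y) := T_f(x,y) + x^\ell\, T_g(x,y)$ has degree less than $L'$ in $x$ and less than $K'$ in $y$. It takes the required values, and (5.1) gives the norm estimate. ■

Now we can prove the main result.

**Theorem 5.2** *There is an absolute constant $C$ with the following property. For every exponential sum* (1.1) *with distinct nodes $z_j \in \mathbb{C}$ and coefficients $c_j \ne 0$, and for all integers $N, L, L'$ with $M \le L \le L' \le \lceil \frac N2 \rceil$, we have*

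$$\sigma_M(\boldsymbol{H}_L) \le C\, M\, \sigma_M(\boldsymbol{H}_{L'}). \tag{5.2}$$

*Proof.* After scaling we may assume $\sigma_M(\boldsymbol{H}_L) = 1$. Then the matrix (3.2) has norm $1$. Let $p_1, p_2$ be as in Lemma 3.2. We first find $d \in \mathbb{N}$ and $\tilde p_1, \tilde p_2 \in \mathcal{P}_{K+1}$ such that

$$L/d \le 800\,M, \qquad \tilde p_\nu(z_j) = p_\nu(z_j), \qquad \|u_{L,\nu}\|_{(d)} \lesssim 1, \qquad \|\tilde p_\nu\|_{(d)} \lesssim 1. \tag{5.3}$$

1) If $L < 800\,M$, we take $d := 1$ and $\tilde p_\nu := p_\nu$.

2) If $L \ge 800\,M$, we take $d := \lfloor L/(400\,M) \rfloor \ge 2$. Lemma 3.3 applies with $n = L$ and with $n = K$. In particular, $\|u_{L,\nu}\|_{(d)} \lesssim 1$ by (4.1). Fix $|\lambda| \le 1 - 1/d$ and put

$$k(z) := \frac{(1 - |\lambda|^2)^{1/2}}{1 - \bar\lambda z}, \qquad b(z) := \frac{z - \lambda}{1 - \bar\lambda z}.$$

On $\mathbb{T}$ we have $|k|^2 = \omega_\lambda$, $|b| = 1$, and $k(x)\, k(y)\, (x-y) = b(x) - b(y)$. The integral operator $f \mapsto \int B(x, \cdot) f(x)\, \mathrm{d}m(x)$ has norm $\|\boldsymbol{B}\|_2 = 1$ on $L^2(\mathbb{T})$. Hence the operator with the kernel

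$$k(x)\, k(y)\, (x-y)\, B(x,y) = \big(b(x) - b(y)\big)\, B(x,y) \tag{5.4}$$

has norm at most $2$. By (3.6), there exist $\psi_1, \psi_2 \in L^2(\mathbb{T})$ with

$$\int_{\mathbb{T}} k\, u_{L,\mu}\, \psi_\nu\, \mathrm{d}m = \delta_{\mu,\nu}, \qquad \|\psi_\nu\| \le \sqrt2 \qquad (\mu, \nu = 1, 2).$$

We apply the operator (5.4) to $\psi_\nu$ and insert (3.3). With $a_\mu := \int k\, v_\mu\, \psi_\nu\, \mathrm{d}m$, the result is

$$\|p_\nu + a_1 u_{K,1} + a_2 u_{K,2}\|_\lambda \le 2\sqrt2 .$$

So $p_\nu/(2\sqrt2)$ satisfies (4.3) with $n = K$, and Lemma 4.2 provides $\tilde p_\nu$ as in (5.3).

3) By (5.3) and Lemma 4.1, we have $\|u_{L,\nu}\|_\infty \lesssim \sqrt M$ and $\|\tilde p_\nu\|_{[L]} \lesssim \sqrt M$. We apply Lemma 5.1 to the pairs $(u_{L,1}, \tilde p_1)$ and $(u_{L,2}, \tilde p_2)$ and add the two matrices. The sum lies in $\mathbb{C}^{L' \times K'}$, has norm $\mathcal{O}(M)$, and satisfies (3.1) because of (3.4). Lemma 3.1 gives $1/\sigma_M(\boldsymbol{H}_{L'}) \lesssim M$. ■

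For noisy data, the square window inherits the noise condition from any other window. Let $\boldsymbol{P}$ and $\tilde{\boldsymbol{P}}$ be the orthogonal projections onto the spans of the first $M$ right singular vectors of $\boldsymbol{H}_{L_0}$ and $\tilde{\boldsymbol{H}}_{L_0}$.

**Corollary 5.3** *Let $C$ be the constant in* (5.2)*. Assume that for some $L$ with $M \le L \le L_0$,*

$$\varepsilon := 2\, C M\, \lceil L_0/L \rceil^{1/2}\, \frac{\|\boldsymbol{E}_L\|_2}{\sigma_M(\boldsymbol{H}_L)} < 1 .$$

*Then exactly $M$ singular values of $\tilde{\boldsymbol{H}}_{L_0}$ exceed $\|\boldsymbol{E}_{L_0}\|_2$, and $\|\boldsymbol{P} - \tilde{\boldsymbol{P}}\|_2 \le \varepsilon$.*

*Proof.* Any $L$ consecutive rows of $\boldsymbol{E}_{L_0}$ form a submatrix of $\boldsymbol{E}_L$. Hence $\|\boldsymbol{E}_{L_0}\|_2 \le \lceil L_0/L \rceil^{1/2} \|\boldsymbol{E}_L\|_2$, and (5.2) gives $2\, \|\boldsymbol{E}_{L_0}\|_2 \le \varepsilon\, \sigma_M(\boldsymbol{H}_{L_0})$. The first claim follows from Weyl's inequality. For the second we argue as in [17, Theorem 5.4]. The rank-$M$ truncation $\tilde{\boldsymbol{K}}$ of $\tilde{\boldsymbol{H}}_{L_0}$ satisfies $\|\boldsymbol{H}_{L_0} - \tilde{\boldsymbol{K}}\|_2 \le 2\, \|\boldsymbol{E}_{L_0}\|_2$. Since the two projections have equal rank,

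$$\|\boldsymbol{P} - \tilde{\boldsymbol{P}}\|_2 = \|\boldsymbol{P}(\boldsymbol{I} - \tilde{\boldsymbol{P}})\|_2 = \|\boldsymbol{H}_{L_0}^\dagger (\boldsymbol{H}_{L_0} - \tilde{\boldsymbol{K}})(\boldsymbol{I} - \tilde{\boldsymbol{P}})\|_2 \le \varepsilon. \qquad ■$$

## 6 Examples

In all examples the nodes lie on $\mathbb{T}$, and the coefficients are $c_M = 1$ and $c_1 = \ldots = c_{M-1} = c$ with large $c > 0$. Put

$$\kappa_n := \min\{\|f\| :\ f \in \mathcal{P}_n,\ f(z_1) = \ldots = f(z_{M-1}) = 0,\ f(z_M) = 1\}.$$

The minimizer is the last column of $(\boldsymbol{V}_n^{\mathrm T})^\dagger$. Hence Lemma 3.1 shows that

$$\lim_{c \to \infty} \sigma_M(\boldsymbol{H}_L) = \frac{1}{\kappa_L\, \kappa_K}. \tag{6.1}$$

The first two examples use, for an integer $w \ge 3$, the polynomial

$$\rho(\xi) := \sum_{k=0}^{w-2} \sin\frac{(k+1)\pi}{w}\ \xi^k = \frac{(1 + \xi^w)\, \sin(\pi/w)}{1 - 2\xi \cos(\pi/w) + \xi^2}. \tag{6.2}$$

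It has $w - 2$ simple zeros, all on $\mathbb{T}$. Its coefficients form the first eigenvector of the second difference matrix. We have

$$\|\rho\|^2 = \frac w2, \qquad \|(1 - \xi)\, \rho\| = 2 \sin\frac{\pi}{2w}\ \|\rho\|, \qquad \rho(1) = \cot\frac{\pi}{2w}. \tag{6.3}$$

We begin with the sharpness of Theorem 5.2.

**Example 6.1** Let $M \ge 3$ be odd and $N = 2M+1$, so that $L_0 = M+1$. We construct a sum (1.1) with

$$\sigma_M(\boldsymbol{H}_{L_0-1}) > \frac{M+3}{2\pi}\ \sigma_M(\boldsymbol{H}_{L_0}). \tag{6.4}$$

Take $w := (M+3)/2$, and let $z_1, \ldots, z_{M-1}$ be the zeros of $f(z) := \rho(z^2)$. Choose $z_M \in \mathbb{T}$ with $f(z_M) \ne 0$. Then $\kappa_M = \|\rho\|/|f(z_M)|$. Since $f$ is even, $f$ and $zf$ are orthogonal, and so $\kappa_{M+1}^2 = \kappa_M^2/2$. The test polynomial $(1 - z^2) f$ and (6.3) give $\kappa_{M+2} \le 2 \sin(\frac{\pi}{2w})\, \kappa_M/|1 - z_M^2|$. By (6.1),

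$$\lim_{c \to \infty} \frac{\sigma_M(\boldsymbol{H}_M)}{\sigma_M(\boldsymbol{H}_{M+1})} = \frac{\kappa_{M+1}^2}{\kappa_M\, \kappa_{M+2}} \ge \frac{|1 - z_M^2|}{4 \sin\frac{\pi}{M+3}}.$$

As $z_M \to \mathrm{i}$, the right-hand side tends to $1/(2 \sin\frac{\pi}{M+3}) > \frac{M+3}{2\pi}$. This proves (6.4). □

Oversampling does not remove this effect.

**Example 6.2** For infinitely many $M$, and for each of them with arbitrarily large $N$, we construct a sum (1.1) and a window length $M \le L < L_0$ with

$$\sigma_M(\boldsymbol{H}_L) \gtrsim \frac{M}{\log M}\ \sigma_M(\boldsymbol{H}_{L_0}). \tag{6.5}$$

Let $w \ge 4$ be even, $R := \lceil 6 \log w \rceil$, and $M := (2R+1)(w-2) + 1$. Then $w \gtrsim M/\log M$. For any integer $k \ge R$, put $J := 4k$ and $N := 2(w-2)J + 6k - 1$. We consider

$$L = (w-2)J + k, \qquad L_0 = (w-2)J + 3k, \qquad K = (w-2)J + 5k .$$

Let $z_1, \ldots, z_{M-1}$ be the zeros of $\rho(z^J)$ with $|\arg z| < (2R+1)\pi/J$, and let $z_M := \mathrm{e}^{\mathrm{i}\pi/J}$. Then $z_M^J = -1$, and $\rho(-1) \ne 0$ because $w$ is even.

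1) We use the test polynomials $f(z) := \rho(z^J) \sum_{i=0}^{k-1} (\bar z_M z)^i \in \mathcal{P}_L$ and $(1 - z^J) f \in \mathcal{P}_K$. Their norms are $\sqrt k\, \|\rho\|$ and $\sqrt k\, \|(1-\xi)\rho\|$. By (6.3),

$$|\rho(-1)|^2\, \kappa_L\, \kappa_K \le \frac{w}{2k}\, \sin\frac{\pi}{2w} \le \frac{\pi}{J}. \tag{6.6}$$

2) Let $u \in \mathcal{P}_{L_0}$ with $\|u\| = 1$ vanish at $z_1, \ldots, z_{M-1}$. The function

$$g(x) := \mathrm{e}^{-3\pi \mathrm{i} x/4}\ \frac{u(\mathrm{e}^{2\pi \mathrm{i} x/J})}{\rho(\mathrm{e}^{2\pi \mathrm{i} x})}$$

is analytic on the rectangle $|\operatorname{Re} x| \le R + \frac12$, $|\operatorname{Im} x| \le R$. On its boundary $\Gamma$, the number $\xi = \mathrm{e}^{2\pi \mathrm{i} x}$ is negative or has modulus $\mathrm{e}^{\pm 2\pi R}$. There (6.2) gives $|\rho(\xi)| \gtrsim w^{-1} \max\{1, |\xi|\}^{w-2}$. Further, $|u(z)| \le \sqrt{wJ}\, \max\{1, |z|\}^{L_0}$. Hence

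$$|g(x)| \lesssim w \sqrt{wJ}\ \mathrm{e}^{3\pi |\operatorname{Im} x|/4} \qquad (x \in \Gamma).$$

On $\Gamma$ we also have $|\sin \pi x| \gtrsim \mathrm{e}^{\pi |\operatorname{Im} x|}$ and $|x - \frac12| \ge R$. Writing $x - \frac12 = s + \mathrm{i}t$, we find

$$-\frac{\pi |t|}{4} + \frac{\pi (t^2 - s^2)}{8R} \le -\frac{\pi |t|}{8} - \frac{\pi s^2}{8R} \le -\frac{\pi R}{8} \qquad (x \in \Gamma).$$

Since $\Gamma$ has length $\mathcal{O}(R)$ and $\mathrm{e}^{-\pi R/8} \le w^{-2}$, it follows that

$$\Big| \int_\Gamma \frac{g(x)\, \exp\big(-\pi (x - \frac12)^2/(8R)\big)}{(x - \frac12)\, \sin \pi x}\, \mathrm{d}x \Big| \lesssim \sqrt{J/w}.$$

The integrand has the residue $g(\frac12)$ at $\frac12$. At an integer $n$, its residue has modulus at most $|g(n)|/(\pi |n - \frac12|)$. Since $L_0 \le wJ$, the sum of $|u|^2$ over all $J$th roots of unity is at most $wJ$. As $2R+1 \le J$, we obtain $\sum_{|n| \le R} |g(n)|^2 \le wJ/\rho(1)^2 \lesssim J/w$. The residue theorem and the Cauchy–Schwarz inequality now give $|u(z_M)/\rho(-1)| = |g(\frac12)| \lesssim \sqrt{J/w}$. Thus

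$$|\rho(-1)|^2\, \kappa_{L_0}^2 \gtrsim w/J. \tag{6.7}$$

By (6.6) and (6.7), we have $\kappa_{L_0}^2/(\kappa_L \kappa_K) \gtrsim w$. For large $c$, (6.5) follows from (6.1). □

Next we show that windows far from $L_0$ can lose much more than a factor of order $M$.

**Example 6.3** Let $M \le L \le L_0$ and $K_0 := N - L_0 + 1$. We claim that

$$\sup \frac{\sigma_M(\boldsymbol{H}_{L_0})}{\sigma_M(\boldsymbol{H}_L)} \ge \Big( \frac{L_0 K_0}{L K} \Big)^{M - 1/2}, \tag{6.8}$$

where the supremum is taken over all sums (1.1) with nodes on $\mathbb{T}$ and positive coefficients.

Take $z_j := \mathrm{e}^{\mathrm{i} j \delta}$ with small $\delta > 0$. The number $1/\kappa_n$ is the distance from the last column of $\boldsymbol{V}_n$ to the span of the other columns. Passing to divided differences and letting $\delta \to 0$, we see that $\delta^{1-M}/\kappa_n$ tends to the distance from $(k^{M-1})_{k=0}^{n-1}$ to the sampled polynomials of lower degree. By the norm formula for the discrete Chebyshev polynomials [19, Section 2.8], the square of this distance is

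$$n^{2M-1} \prod_{i=1}^{M-1} \Big(1 - \frac{i^2}{n^2}\Big),$$

up to a factor depending only on $M$. Each function $n \mapsto \log(1 - i^2/n^2)$ is concave for $n > i$. Moreover, $L \le L_0 \le K_0 \le K$ and $L + K = L_0 + K_0$. Hence (6.1) implies (6.8). Table 6.1 compares this bound with that of Example 6.1. □

| $M$ | possible loss of $L_0$ (Example 6.1) | possible loss of $L = (N+1)/3$ (Example 6.3) |
|---|---|---|
| 5 | 1.30 | 1.69 |
| 21 | 3.83 | 11.1 |
| 51 | 8.59 | $3.8 \cdot 10^2$ |
| 101 | 16.5 | $1.3 \cdot 10^5$ |

Table 6.1: The lower bounds $1/(2\sin\frac{\pi}{M+3})$ for $N = 2M+1$, and $(9/8)^{M-1/2}$ for $N+1 \ge 3M$ divisible by $6$, rounded down.

Example 6.1 also has a consequence for structured low-rank approximation. By the Adamjan–Arov–Krein theorem [1], the distance from a bounded infinite Hankel matrix to the Hankel matrices of rank less than $M$ equals its $M$th singular value. Finite analogues were studied in [13] for rank one and in [12] for positive semidefinite matrices. For finite matrices in general, a factor of order at least $M$ is unavoidable.

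**Corollary 6.4** *For every odd $M \ge 3$ there is a Hankel matrix $\boldsymbol{H} \in \mathbb{C}^{(M+1) \times (M+1)}$ such that every Hankel matrix $\boldsymbol{G}$ of the same size with rank less than $M$ satisfies*

$$\|\boldsymbol{H} - \boldsymbol{G}\|_2 > \frac{M+3}{2\sqrt2\, \pi}\ \sigma_M(\boldsymbol{H}) > 0 .$$

*Proof.* Take $\boldsymbol{H} := \boldsymbol{H}_{M+1}$ from Example 6.1. Let $\boldsymbol{G}_M$ be the $M$-trajectory matrix of the time series that defines $\boldsymbol{G}$. By Corollary 2.2, its rank is less than $M$. Hence $\sigma_M(\boldsymbol{H}_M) \le \|\boldsymbol{H}_M - \boldsymbol{G}_M\|_2$. Both the first $M+1$ columns and the last column of $\boldsymbol{H}_M - \boldsymbol{G}_M$ are submatrices of $\boldsymbol{H} - \boldsymbol{G}$. Thus $\|\boldsymbol{H}_M - \boldsymbol{G}_M\|_2 \le \sqrt2\, \|\boldsymbol{H} - \boldsymbol{G}\|_2$, and (6.4) gives the assertion. ■

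**Remark 6.5** We have not tried to make the constant in Theorem 5.2 small. Example 6.1 shows that it is at least $1/(2\pi)$. Two questions are not answered here. The first is whether the logarithm in (6.5) can be removed for $N \gg M$. The second is whether the analogue of (5.2), with a factor of order $k$, holds for the $k$th singular value of an arbitrary time series. □

## References

[1] V.M. Adamjan, D.Z. Arov, and M.G. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR-Sb.*, 15:31–73, 1971.

[2] C. Aubel and H. Bölcskei. Vandermonde matrices with nodes in the unit disk and the large sieve. *Appl. Comput. Harmon. Anal.*, 47:53–86, 2019.

[3] F.S.V. Bazán. Conditioning of rectangular Vandermonde matrices with nodes in the unit disk. *SIAM J. Matrix Anal. Appl.*, 21:679–693, 2000.

[4] F.S.V. Bazán and P.L. Toint. Conditioning of infinite Hankel matrices of finite rank. *Systems Control Lett.*, 41:347–359, 2000.

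[5] J.B. Garnett. *Bounded Analytic Functions*. Revised first edn. Springer, New York, 2007.

[6] N. Golyandina. On the choice of parameters in singular spectrum analysis and related subspace-based methods. *Stat. Interface*, 3:259–279, 2010.

[7] H. Hassani, R. Mahmoudvand, and M. Zokaei. Separability and window length in singular spectrum analysis. *C. R. Math. Acad. Sci. Paris*, 349:987–990, 2011.

[8] G. Heinig and K. Rost. *Algebraic Methods for Toeplitz-like Matrices and Operators*. Birkhäuser, Basel, 1984.

[9] R.A. Horn and C.R. Johnson. *Matrix Analysis*. Second edn. Cambridge Univ. Press, Cambridge, 2013.

[10] Y. Hua and T.K. Sarkar. Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. *IEEE Trans. Acoust. Speech Signal Process.*, 38:814–824, 1990.

[11] W. Huang and P. Liu. Stability analysis of single- and multi-snapshot ESPRIT. Preprint, arXiv:2611.13633, 2026.

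[12] M. Kapralov, C. Musco, and K. Sheth. Sublinear time low-rank approximation of Hankel matrices. Preprint, arXiv:2511.21418, 2025.

[13] H. Knirsch, M. Petz, and G. Plonka. Optimal rank-1 Hankel approximation of matrices: Frobenius norm and spectral norm and Cadzow's algorithm. *Linear Algebra Appl.*, 629:1–39, 2021.

[14] R. Kumaresan. On the zeros of the linear prediction-error filter for deterministic signals. *IEEE Trans. Acoust. Speech Signal Process.*, 31:217–220, 1983.

[15] W. Li, W. Liao, and A. Fannjiang. Super-resolution limit of the ESPRIT algorithm. *IEEE Trans. Inform. Theory*, 66:4593–4608, 2020.

[16] A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. In *Proc. 47th ACM Symposium on Theory of Computing*, pages 821–830, 2015.

[17] D. Potts and M. Tasche. Error estimates for the ESPRIT algorithm. In *Large Truncated Toeplitz Matrices, Toeplitz Operators, and Related Topics*, Oper. Theory Adv. Appl. 259, pages 621–648. Birkhäuser, Cham, 2017.

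[18] R. Roy and T. Kailath. ESPRIT – estimation of signal parameters via rotational invariance techniques. *IEEE Trans. Acoust. Speech Signal Process.*, 37:984–995, 1989.

[19] G. Szegő. *Orthogonal Polynomials*. Fourth edn. Amer. Math. Soc., Providence, 1975.
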